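# SUPPORT POINTS OF ADAPTIVE DESIGNS FOR NONLINEAR MODELS WITH UNKNOWN PARAMETERS

Claude

*Autonomous unpublished manuscript*

Complete class theorems tell how many support points a design needs when the parameters of a nonlinear model are known. We determine how many are needed when the parameters must be learned during the experiment. The $n$ observations may be allocated fully sequentially, but to at most $m$ distinct doses. We treat smooth exponential family models with $p$ parameters and one explanatory variable, for smooth criteria and under identifiability and nondegeneracy conditions. Suppose that the locally optimal design has $k$ support points, of which $s<p$ do not depend on the parameters. Then the least expected number of observations lost relative to this design has exact order $\min_{j\le K}jn^{1/j}$, uniformly in $m$, where $K=\max\{1,1+\lfloor (m-k)/(p-s)\rfloor\}$. In particular, asymptotic efficiency requires exactly $k+p-s$ doses. For $D$-optimality in logistic, probit and complementary log-log models with interior optimal doses, the order is $n^{1/\lfloor m/2\rfloor}$ for fixed $m\ge2$. For saturated designs that consist of endpoints and one moving point, as in the Poisson, Michaelis–Menten and Emax models, we also find the sharp constant for every fixed $m>p$.

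*AMS subject classifications.* Primary 62K05, 62L05; secondary 62J12.

*Key words and phrases.* Design of experiments, multi-stage experiment, support size, locally optimal design, binary response, second-order efficiency.

**1. Introduction.** Yang and Stufken (2009) proved that in the logistic, probit, Poisson and Michaelis–Menten models every design is dominated, in the Loewner ordering, by a design with two support points. Yang (2010), Dette and Melas (2011), Yang and Stufken (2012) and Dette and Schorning (2013) obtained such results for many models with more parameters. In all of this work the support points depend on the parameters that the experiment is meant to estimate.

The usual remedy is to proceed in stages, and Yang and Stufken (2009) observed that their complete classes remain valid at each later stage. However, every stage brings new support points, so this gives no bound for the experiment as a whole. The total is what matters when each dose must be manufactured or each setting calibrated.

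We therefore ask what can be achieved with $m$ distinct doses when the parameters are unknown. No other restriction is imposed. The data may be inspected after every observation, a new dose may be introduced at any time, and old doses may be reused freely. Performance is measured by the expected number of observations lost, out of $n$, relative to the locally optimal design at the true parameter.

Under the smoothness, identifiability and nondegeneracy conditions of Section 2, Theorem 1 gives the exact order of this loss for all $m$ at once. If the locally optimal design has $k$ points, $s<p$ of which are known in advance, then $k+p-s$ doses are necessary and sufficient for the efficiency to tend to one. Each further block of $p-s$ doses improves the loss from $n^{1/K}$ to $n^{1/(K+1)}$, and an incomplete block does not change its order. For $D$-optimality, with parameter sets and design regions as in Examples 1–3, the orders are as follows.

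| Number of doses | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Logistic, probit, complementary log-log | $n$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/3}$ |
| Poisson, Michaelis–Menten | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/6}$ |
| Emax | $n$ | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ |

Theorem 2 supplies the sharp constant for each entry below order $n$ in the last two rows. Theorem 3 shows that, for linear criteria, both results also hold for the Bayes risk of the best estimator.

Adaptive designs with no limit on the number of doses are known to be asymptotically efficient [see, e.g., Chaudhuri and Mykland (1993) and Freise, Gaffke and Schwabe (2021)]. Logarithmic costs of unrestricted sequential search go back to Lai and Robbins (1979). Two-stage designs were studied by Sitter and Forbes (1997), Dette, Bornkamp and Bretz (2013) and Lane, Yao and Flournoy (2014). For nonadaptive Bayesian and maximin designs, Braess and Dette (2007) showed that the support grows with the prior uncertainty.

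The results closest in form to ours come from other fields. Geometric stage sizes and rates $n^{1/K}$ occur for batched bandits [Perchet et al. (2016), Gao et al. (2019)] and for pricing with few price changes [Chen, Chao and Wang (2020)]. Exponents that improve in steps occur for bandits with few switches [Simchi-Levi and Xu (2019)]. Our upper bound in Theorem 1 borrows the geometric stage sizes. The lower bounds in those papers count batches or switches, both of which are unlimited here.

Our strategy is to assign a level to each dose. A new dose can be placed only as accurately as the data allow in a certain direction of the parameter space, and an inaccurate dose cannot be used often without loss. A counting argument then shows that every level costs $p-s$ doses. The analytic tool is integration by parts in the parameter, as in the van Trees inequality [Gill and Levit (1995)] and in Woodroofe's (1989) use of Stein's identity for sequential designs.

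Section 2 describes the models and conditions, and Section 3 contains the tools. The order of the loss is found in Section 4 and the sharp constants in Section 5. Section 6 is a short discussion, and two proofs are given in the Appendix.

**2. Statistical models and lost observations.** A response at dose $x\in\mathcal X=[D_1,D_2]$ has density $\exp\{y\eta(x,\theta)-b(\eta(x,\theta))\}$ with respect to a fixed nondegenerate measure. The parameter lies in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. The function $\eta$ is smooth, meaning infinitely differentiable near its domain, and takes values in the interior of the natural parameter space. Gradients are taken with respect to $\theta$. For a design $\xi$, that is, a probability measure on $\mathcal X$, put

$$g=\nabla\eta,\qquad I(x,\theta)=b''(\eta)gg^T,\qquad M_\xi(\theta)=\int I(x,\theta)\,\xi(dx).$$

The criterion $\Phi(M,\theta)\ge0$ is continuous, and it is concave and homogeneous of degree one in $M$. At positive definite $M$ it is smooth, and the null space of its Hessian in $M$ is spanned by $M$. This includes $D$- and $A$-optimality for $\theta$ or any smooth reparametrization. We scale $\Phi$ so that its maximum over designs is 1 for each $\theta$, and write $\mathrm{eff}(\xi,\theta)=\Phi(M_\xi(\theta),\theta)$. The following two conditions are assumed throughout.

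(C1) For any $p$ distinct doses $z_i$, the map $\theta\mapsto(\eta(z_i,\theta))_{i\le p}$ is one-to-one on $\Theta$. No nontrivial linear combination of the components of $g(\cdot,\theta)$ has more than $p-1$ zeros in $\mathcal X$, counting multiplicities.

(C2) There is a locally optimal design $\xi_\theta$ with $k\ge p$ distinct support points $x_j(\theta)$ and weights $w_j(\theta)>0$, all smooth in $\theta$. The matrices $I_j=I(x_j(\theta),\theta)$ are linearly independent. With $M_*=M_{\xi_\theta}(\theta)$, and $\Phi'$ the derivative in $M$, there is a $c>0$ such that

$$\Delta(x,\theta):=1-\operatorname{tr}\{\Phi'(M_*,\theta)I(x,\theta)\}\ \ge\ c\min_j\{x-x_j(\theta)\}^2. \tag{2.1}$$

By the equivalence theorem, $\Delta\ge0$ with equality on the support. Thus (2.1) says that there are no other zeros and that none has order greater than two. We call $x_j$ *fixed* if it is constant on $\Theta$, and *moving* otherwise. Let $s$ be the number of fixed points. We assume that $r=p-s\ge1$.

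A *procedure* $d$ chooses doses $X_1,\ldots,X_n$ and observes responses $Y_1,\ldots,Y_n$. The dose $X_{t+1}$ is measurable with respect to $\mathcal F_t$, which is generated by the first $t$ observations and an independent randomization. Let $\xi_n$ be the empirical distribution of the doses. Let $\theta$ have a smooth density $\pi$ with compact support in the interior of $\Theta$. Such a density satisfies $|\nabla\pi|^2\le C\pi$, so it has finite Fisher information. Define

$$L(d)=nE\{1-\mathrm{eff}(\xi_n,\theta)\},\qquad L_{n,m}=\inf_d L(d),$$

where the infimum is over procedures that use at most $m$ distinct doses.

A lower bound needs the moving points to be hard to locate. For $z\in\mathcal X^{p-1}$, let $G_z(\theta)$ be the vector of divided differences $\eta[z_1],\ldots,\eta[z_1,\ldots,z_{p-1}]$ of $\eta(\cdot,\theta)$. By (C1) its derivative has rank $p-1$, so its level sets are curves. For distinct $z_i$, these are the curves along which the mean responses at the $z_i$ are constant.

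(C3) There is an open ball $\mathcal B$ on which $\pi>0$ such that, for each moving $x_j$:

(a) for $\theta\in\mathcal B$, $\nabla x_j(\theta)$ is not a linear combination of $p-1$ of the vectors $g(x_i(\theta),\theta)$, $i\ne j$;

(b) if $a\notin\{z_1,\ldots,z_{p-1}\}$, then $\{\theta\in\mathcal B:G_z(\theta)=\gamma,\ x_j(\theta)=a\}$ has length zero for every $\gamma$.

Informally, the responses at $p-1$ other doses do not determine $x_j$. The following examples concern $D$-optimality. For the optimal designs in Examples 1–3, see Ford, Torsney and Wu (1992) and Hu, Yang and Stufken (2015). In each example we assume that the moving points are interior to $\mathcal X$ for all $\theta\in\Theta$. Normal errors have known variance.

EXAMPLE 1. Let $\mathrm{Prob}(Y=1)=P(u)$, where $u=\alpha+\beta x$ and $\beta>0$. Then $I=\Psi(u)(1,x)^T(1,x)$ with $\Psi=P'^2/\{P(1-P)\}$, and (C1) is clear. For the logistic, probit and complementary log-log models, $1/\Psi(u)$ equals

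$$2+2\cosh u,\qquad\int_0^\infty\!\!\int_0^\infty e^{(t-t')u-(t^2+t'^2)/2}\,dt\,dt',\qquad\sum_{j\ge1}\frac{e^{(j-2)u}}{j!},$$

respectively. Each has a positive fourth derivative. Since $\Delta/\Psi$ is $1/\Psi$ minus a quadratic, it has at most four zeros. The optimal design on the real line therefore has two points $x_j=(u_j-\alpha)/\beta$, with constants $u_j$, and (C2) holds. We have $\nabla x_j\propto(1,x_j)$, and the lines $\alpha+\beta z=\text{const}$ and $\alpha+\beta a=u_j$ meet only once if $z\ne a$. Thus (C3) holds, with $k=r=2$.

EXAMPLE 2. For Poisson responses with log mean $u=\alpha+\beta x$, $\beta>0$, the support points are $D_2$ and $D_2-2/\beta$. Now $e^{-u}\Delta$ is $e^{-u}$ minus a quadratic, so it has at most three zeros. These are a simple zero at $D_2$ and a double zero at the moving point.

For the Michaelis–Menten mean $\alpha x/(\beta+x)$ with $\alpha,\beta,D_1>0$ and normal errors, the points are $D_2$ and $\beta D_2/(2\beta+D_2)$. Here $\Delta$ is a quartic in $x/(\beta+x)$ that equals 1 at zero and has negative leading coefficient. One of its zeros is therefore negative, and the others are as in the Poisson model. In both models $k=2$ and $r=1$.

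EXAMPLE 3. For the Emax mean $\theta_1+\theta_2x/(x+\theta_3)$ with $\theta_2,\theta_3>0$, $D_1\ge0$ and normal errors, the linearized model is quadratic regression in $x/(x+\theta_3)$. The support consists of both endpoints and the midpoint on this scale. The quartic $\Delta$ has simple zeros at the endpoints and a double zero at the midpoint. Thus $k=3$ and $r=1$.

EXAMPLE 4. For any $p\ge2$, take normal errors and the mean $(\theta_1+\cdots+\theta_{p-1}x^{p-2})e^{-\theta_px}$, with $D_1=0$. Let $\Theta$ be a small ball on which $\theta_{p-1}\ne0$ and $\theta_p>0$. The components of $g$ span the polynomials of degree at most $p-1$ times $e^{-\theta_px}$. The inverse function theorem, applied to $p$ divided differences, gives (C1). The function $e^{2\theta_px}\Delta$ is an exponential minus a polynomial of degree $2p-2$, so it has at most $2p-1$ zeros. Hence the optimal design on $[0,\infty)$ is supported at 0 and at $p-1$ points proportional to $1/\theta_p$, and (C2) holds. Here $k=p$ and $r=p-1$.

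Condition (C1) is elementary in Examples 2 and 3. In Examples 2–4 the moving points depend only on the last parameter, with nonzero derivative, and the other $p-1$ components of $g$ form an extended Chebyshev system. The last parameter therefore has nonzero derivative along every curve $\{G_z=\gamma\}$, which gives (C3).

We will use two consequences of (C1) and (C2). Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the procedure. Outside Theorem 2 they do not depend on $m$ either.

First, put $A=M_\xi-M_*$, and let $Q$ be the quadratic form of $-\Phi''(M_*,\theta)/2$. Taylor's formula and Euler's identity give

$$1-\mathrm{eff}(\xi,\theta)=\int\Delta\,d\xi+Q(A)+O(|A|^3). \tag{2.2}$$

Moreover,

$$1-\mathrm{eff}(\xi,\theta)\ge\int\Delta\,d\xi\quad\text{and}\quad1-\mathrm{eff}(\xi,\theta)\ge c|A|^2. \tag{2.3}$$

The first inequality is concavity. For the second, note that $\int\Delta\,d\xi=-\operatorname{tr}(\Phi'A)\ge0$ and that $\{\operatorname{tr}(\Phi'A)\}^2+Q(A)$ is positive definite. This proves it for small $A$, and concavity extends it to all designs. By (2.3) and (C2), efficiency near 1 forces $\xi$ to be weakly close to $\xi_\theta$, uniformly in $\theta$.

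Second, consider $p$ doses whose mutual distances are bounded below. Let $\mu(\theta)$ be the vector of their mean responses and $\bar Y$ a vector of sample means. By (C1) and compactness, $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$. The *fitted value* $\hat\theta$, a minimizer of $|\bar Y-\mu(\cdot)|$ over $\Theta$, therefore satisfies

$$|\hat\theta-\theta|\le C|\bar Y-\mu(\theta)|. \tag{2.4}$$

**3. The main tools.** Put $\varepsilon_t=Y_t-b'(\eta(X_t,\theta))$ and $S_t=\sum_{i\le t}\varepsilon_ig(X_i,\theta)$. At a stopping time $\tau\le n$, the gradient of the log likelihood is $S_\tau$, because the allocation rule does not involve $\theta$. Let $u(\theta)$ be a Lipschitz vector field that may depend on the data up to time $\tau$. Integration by parts in $\theta$, with the data held fixed, gives

$$E\{u\cdot S_\tau+\operatorname{div}(\pi u)/\pi\}=0 \tag{3.1}$$

whenever the terms are integrable. This will be so in our applications, since the responses have moments of all orders.

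We also need a maximal inequality of Hájek–Rényi type. Let $V_t=V_0+\sum_{i\le t}\omega(X_i)^2$, where $\omega$ is bounded and $V_0>0$ is a constant. Let $\Xi_t=\sum_{i\le t}\varepsilon_ia(X_i,\theta)$ with $|a(x,\theta)|\le C\omega(x)$. Summation by parts bounds $|\Xi_t|/V_t$ by twice the maximal modulus of the martingale $\sum_i\varepsilon_ia(X_i,\theta)/V_i$. By Doob's inequality,

$$E\max_t(\Xi_t/V_t)^2\le CE\sum_i\omega(X_i)^2/V_i^2\le C/V_0. \tag{3.2}$$

The first lemma limits the accuracy with which a dose can be placed.

LEMMA 1. *Let $f$ be a function and $v$ a vector field, both smooth near the support of $\pi$, with $v\cdot\nabla f=1$. Let $\omega\ge0$ be bounded and vanish outside a Borel set $\mathcal X'\subset\mathcal X$. Suppose that $|v\cdot g|+|\nabla(v\cdot g)|\le\omega(x)$ for $x\in\mathcal X'$. Put*

$$V_0=1+E\sum_{t:X_t\notin\mathcal X'}\{v\cdot g(X_t,\theta)\}^2,\qquad V_t=V_0+\sum_{i\le t}\omega(X_i)^2.$$

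*Then, for every stopping time $\tau\le n$, every $\mathcal F_\tau$-measurable $a$ and every $\delta>0$,*

$$E\frac{(v\cdot S_\tau)^2}{V_\tau}\le C\quad\text{and}\quad\mathrm{Prob}\{(a-f(\theta))^2V_\tau<\delta^2\}\le C\delta. \tag{3.3}$$

PROOF. Write $v\cdot S_\tau+\operatorname{div}(\pi v)/\pi=Z+Z'$, where $Z$ is the part of $v\cdot S_\tau$ that comes from doses in $\mathcal X'$. Optional stopping gives $EZ'^2\le CV_0$. Taking $u=vZ/V_\tau$ in (3.1), we obtain

$$E(Z^2/V_\tau)=-E(ZZ'/V_\tau)-E(v\cdot\nabla Z/V_\tau).$$

Now $|v\cdot\nabla Z|\le CV_\tau+|\Xi_\tau|$, with $\Xi$ as in (3.2). By the Cauchy–Schwarz inequality, $y=E(Z^2/V_\tau)$ satisfies $y\le C\sqrt y+C$. This proves the first assertion.

Next let $\psi$ be $f(\theta)-a$ truncated at $\pm\delta V_\tau^{-1/2}$, and take $u=\psi v$. Almost everywhere, $v\cdot\nabla\psi$ is the indicator of the event in (3.3). The probability of this event therefore equals $-E\{\psi(Z+Z')\}$, which is at most $C\delta$. □

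The second lemma concerns the start of the experiment. Call the first $p$ distinct doses of a procedure its *pilot doses*. Each is chosen from observations at no more than $p-1$ doses. These observations can be simulated from the exact values of $\eta$ at those doses and independent random numbers.

Conditioning on the random numbers leaves a *noiseless rule*. Such a rule chooses $z_1$, learns $\gamma_1=\eta[z_1]$, chooses $z_2$, learns $\gamma_2=\eta[z_1,z_2]$, and so on up to $\gamma_{p-1}$. It then names a dose $a(\gamma)$. Apply the coarea formula successively on the nested level sets. The Jacobians multiply to $\mathcal J_z$, the square root of the Gram determinant of the gradients of $G_z$, which is bounded away from zero. For continuous $\psi$ and Borel $\mathcal E$ we obtain

$$\begin{gathered}E\{\psi(a(\gamma),\theta);\gamma\in\mathcal E\}=\int_{\mathcal E}F_\psi(a(\gamma),z(\gamma),\gamma)\,d\gamma,\\ F_\psi(a,z,\gamma)=\int_{\{G_z=\gamma\}}\frac{\psi(a,\theta)\pi(\theta)}{\mathcal J_z(\theta)},\end{gathered} \tag{3.4}$$

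where the last integral is with respect to length. By the implicit function theorem $F_\psi$ is continuous, and it vanishes for $\gamma$ outside a bounded set.

LEMMA 2. *Assume* (C3), *and let the prior be a smooth density with compact support in $\mathcal B$. For each $\delta>0$ there is an $\epsilon>0$ such that, for every $n$ and every procedure, with probability at least $1-\delta$ no pilot dose is within $\epsilon$ of a moving support point.*

PROOF. Fix a moving $x_j$ and use induction on the number of pilot doses. The first is independent of $\theta$, and $\nabla x_j\ne0$, so the assertion holds for it.

Suppose that it holds for $z_1,\ldots,z_q$, where $q<p$, and let $a$ be the next dose. Complete the list to $p-1$ entries by repeating $z_q$. Choose $\epsilon'$ so that $\min_i|z_i-x_j(\theta)|\le2\epsilon'$ has small probability, uniformly over procedures. For $\epsilon<\epsilon'$ it remains to bound the probability that $|a-x_j(\theta)|\le\epsilon$ and $\min_i|a-z_i|\ge\epsilon'$.

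Use (3.4) with $\psi_\epsilon=(2-|a-x_j(\theta)|/\epsilon)_+$. By (C3)(b), $F_{\psi_\epsilon}$ decreases to zero as $\epsilon\downarrow0$ on the compact set where $\min_i|a-z_i|\ge\epsilon'$ and $\gamma$ is bounded. By Dini's theorem the convergence is uniform, and the assertion follows. □

The third lemma is combinatorial. There are $k'\ge r$ cells, each initially at level 1. A *move* selects a cell $j$ and sets aside a set $B$ of $r-1$ other cells with the highest levels, ties being broken by index. It then raises $j$ to one more than the highest level outside $B$. Since $j\notin B$, the level of $j$ increases strictly.

LEMMA 3. *At least $r(K-1)+k'$ moves are needed to bring every cell above level $K$.*

PROOF. Fix $2\le l\le K$ and consider the first $r$ cells to reach level $l$ or higher. When one of them does so, at most $r-1$ other cells are that high, and all of these belong to $B$. The move therefore ends exactly at level $l$. This gives $r$ moves for each $l$. Each cell also needs a move that ends above $K$. □

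**4. The number of support points.** We can now determine the order of the loss for every number of doses.

THEOREM 1. *Assume* (C1)–(C3) *and $r=p-s\ge1$. Put*

$$K=\max\Big\{1,\ 1+\Big\lfloor\frac{m-k}{r}\Big\rfloor\Big\}.$$

*There are constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $m\ge1$,*

$$c\min_{1\le j\le K}jn^{1/j}\ \le\ L_{n,m}\ \le\ C\min_{1\le j\le K}jn^{1/j},$$

*the minimum being over integers. The upper bound is achieved uniformly in $\theta\in\Theta$.*

PROOF. *Upper bound.* Replace $K$ by the minimizing $j$, which is at most $\lceil\log n\rceil$. The case $K=1$ is trivial. Otherwise put $\rho=n^{1/K}$, which is at least 2 for large $n$, and $\delta=\min_{j,\theta}w_j(\theta)/4$. Select $p$ indices that include those of all fixed points, and choose $\hat\theta_0\in\Theta$ arbitrarily.

At stage $l=1,\ldots,K-1$, take $\lceil\delta\rho^l\rceil$ observations at each selected $x_j(\hat\theta_{l-1})$. Let $\hat\theta_l$ be the fitted value from this stage. At stage $K$ use all $k$ doses $x_j(\hat\theta_{K-1})$, and bring the total number of observations with index $j$ to $nw_j(\hat\theta_{K-1})+O(1)$. This uses at most $k+r(K-1)\le m$ doses.

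By (2.4), $E_\theta|\hat\theta_l-\theta|^2\le C\rho^{-l}$. The smooth function $\theta'\mapsto\Delta(x_j(\theta'),\theta)$ has minimum zero at $\theta$, so it is at most $C|\theta'-\theta|^2$. Each stage therefore contributes at most $C\rho$ to $E_\theta\sum_t\Delta(X_t,\theta)$. Also

$$n|M_{\xi_n}-M_*|\le C+C\sum_{l=1}^K\rho^l|\hat\theta_{l-1}-\theta|,$$

and the right side has $L^2$ norm at most $C\sqrt{n\rho}$. By (2.2), the loss is at most $CK\rho$.

*Lower bound.* Losses are nonnegative. At the cost of a constant factor, we may therefore replace $\pi$ by a smooth density supported in a small ball inside $\mathcal B$. If this ball is small enough, $\mathcal X$ can be partitioned into intervals $\mathcal X_1,\ldots,\mathcal X_k$, called cells, such that $x_j(\theta)$ lies in $\mathcal X_j$ and is bounded away from the other cells. Then

$$\Delta(x,\theta)\ge c\{x-x_j(\theta)\}^2\qquad\text{for }x\in\mathcal X_j. \tag{4.1}$$

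Fix a procedure $d$ and put $R=1+E\sum_t\Delta(X_t,\theta)$. By (2.3), $R\le1+L(d)$. We may assume that $L(d)/n$ is below a small constant. By Markov's inequality and the remark after (2.3), with probability at least $0.9$ every cell then receives at least $cn$ observations.

Call a cell moving if its support point is moving. Let $j$ be a moving cell and $B$ a set of $r-1$ other moving cells. By (C1) and (C3)(a), there is a smooth $v$ with $v\cdot\nabla x_j=1$ and with $v\cdot g(x_i(\theta),\theta)=0$ whenever $x_i$ is fixed or $i\in B$. On these $p-1$ cells, $(v\cdot g)^2\le C\Delta$ by (4.1). Apply Lemma 1 with $\mathcal X'$ the union of the remaining cells and $\omega$ constant on $\mathcal X'$. If $N^B_\tau$ counts the observations in $\mathcal X'$ up to time $\tau$, then

$$\mathrm{Prob}\{(a-x_j(\theta))^2(R+N^B_\tau)<\delta^2\}\le C\delta. \tag{4.2}$$

Since there are finitely many pairs $(j,B)$, the pair may depend on the data.

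Give level 1 to the pilot doses. Each later dose that falls in a moving cell triggers, when first used, a move of Lemma 3 among the $k'=k-s$ moving cells. The dose receives the new level of its cell. There are at most $(m-p)_+<r(K-1)+k-s$ moves, so some moving cell ends at level at most $K$.

Let $T_l$ be $R$ plus the total number of observations, over the whole experiment, at doses of level at most $l$ in moving cells. For $l\ge2$, let $\zeta_l$ be the smallest of 1 and the numbers $(z-x_j(\theta))^2T_{l-1}$, where $z$ runs through the doses of level $l$ and $j$ is the cell of $z$.

A cell contains at most one dose of level $l$. The time $\tau$ just before its first use is a stopping time, and $R+N_\tau^B\le T_{l-1}$ for the set $B$ of that move. Hence (4.2) gives $\mathrm{Prob}(\zeta_l<\delta^2)\le C\delta$, and so $E\log(1/\zeta_l)\le C$.

By Markov's inequality and Lemma 2, there is an outcome on which

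$$\sum_t\Delta(X_t,\theta)\le CR,\qquad\sum_{l=2}^K\log(1/\zeta_l)\le C(K-1),$$

every cell receives at least $cn$ observations, and no pilot dose is within $\epsilon$ of a moving point. For this outcome $T_1\le CR$ by (4.1), and $T_K\ge cn$. If $K=1$, this shows that $R\ge cn$. If $K\ge2$, then (4.1) and the inequality of arithmetic and geometric means give

$$CR\ge\sum_{l=2}^K\zeta_l\Big(\frac{T_l}{T_{l-1}}-1\Big)\ge(K-1)\Big\{c\Big(\frac nR\Big)^{1/(K-1)}-1\Big\}.$$

If $R\le Kn^{1/K}$, then $(n/R)^{1/(K-1)}\ge n^{1/K}/2$. Hence $R\ge cKn^{1/K}$ whenever $n^{1/K}$ exceeds a suitable constant $C_1>1$.

If $n^{1/K}\le C_1$, the minimum in the theorem is $O(\log n)$. Apply (4.2) just before the $i$th observation that falls in a moving cell, for $i\le cn$. For a small fixed $\delta$, with probability at least $1/2$ this observation exists and has $\Delta\ge c\delta^2/(R+i)$. Thus $R\ge c\sum_{i\le cn}(R+i)^{-1}$, which implies $R\ge c\log n$. □

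COROLLARY 1. *Under the conditions of Theorem 1:*

(i) *for fixed $m$, the expected efficiency can tend to 1 if and only if $m\ge k+p-s$;*

(ii) *the loss with $m_n$ doses has the same order as with unlimited doses if and only if $\liminf m_n/\log n>0$;*

(iii) *for fixed $m\ge p$, the loss has order $n^{1/K}$, where $K$ equals $\lfloor m/2\rfloor$, $m-1$, $m-2$ and $\lfloor(m-1)/(p-1)\rfloor$ in Examples 1, 2, 3 and 4, respectively.*

For saturated designs, part (i) replaces the $p$ support points of the complete class theorems by $2p-s$. Yang and Stufken (2009) distinguished two-point complete classes that contain a given endpoint from those in which both points are free. With known parameters the two kinds need the same number of doses. With unknown parameters, each improvement of the exponent costs one dose in Example 2 and two doses in Example 1.

The procedure in the upper bound inspects the data only $K-1$ times. Continuous monitoring therefore cannot improve the order of the loss. The next section shows how monitoring enters the constant.

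**5. Sharp constants for one moving point.** In this section (C3) is replaced by the following condition, which holds in Examples 2 and 3.

(C4) We have $k=p$, and $p-1$ support points are fixed endpoints of $\mathcal X$ at which $\partial\Delta/\partial x\ne0$ for all $\theta$. The gradient of the remaining point $x_*(\theta)$ is never a linear combination of the vectors $g$ at the fixed points.

Let $\phi(\theta)$ be the vector of values of $\eta$ at the fixed points. Let $v(\theta)$ be tangent to the level curves of $\phi$, with $v\cdot\nabla x_*=1$. Write $w_*$ for the weight of $x_*$ and $I'$ for $\partial I/\partial x$ at $x_*$. Define

$$\sigma^2(z,\theta)=\frac1{v^TI(z,\theta)v},\qquad h=\frac12\frac{\partial^2\Delta}{\partial x^2}(x_*,\theta),\qquad\chi=h\sigma^2(x_*,\theta),$$

$$H=w_*h+\min_{\sum u_j=0}Q\Big(w_*I'+\sum_ju_jI_j\Big). \tag{5.1}$$

Thus $\sigma^2(z,\theta)$ is the asymptotic variance, per observation at $z$, for estimating $x_*$ when $\phi$ is known. Misplacing $x_*$ by $e$ and readjusting the weights reduces the efficiency by about $He^2$. Put

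$$\Gamma(z,\theta)=\{\Delta(z,\theta)\sigma^2(z,\theta)\chi^{K-2}H\}^{1/K},\qquad\Gamma^*=E\Big[\inf_zE\{\Gamma(z,\theta)\mid\phi\}\Big].$$

By (C1) and (C4), $\Gamma\to\infty$ uniformly in $\theta$ as $z$ approaches a fixed point. It vanishes only at $z=x_*(\theta)$, and $x_*$ is strictly monotone along the level curves of $\phi$. Hence $0<\Gamma^*<\infty$. Finally, with $Z$ standard normal, let

$$\kappa_q=\prod_{j=1}^{q-1}\big(E|Z|^{2/j}\big)^j.$$

THEOREM 2. *Assume* (C1), (C2) *and* (C4). *Fix $m\ge p+1$ and put $K=m-p+1$. Then*

$$\lim_{n\to\infty}n^{-1/K}L_{n,m}=K\kappa_K^{1/K}\,\Gamma^*.$$

PROOF. We prove the lower bound here and construct a matching procedure in the Appendix. Put $\rho=n^{1/K}$ and consider any sequence of procedures with $L(d)=O(\rho)$. Then $\sum_t\Delta(X_t,\theta)=O_P(\rho)$ and $\xi_n\to\xi_\theta$ in probability. We write $a_n\asymp_Pb_n$ if both ratios are bounded in probability.

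By (C1), $v\cdot g(x,\theta)$ is a smooth nonvanishing function times $\prod(x-x_i)$, the product being over the fixed points. Lemma 1 therefore applies with $f=x_*$, $\mathcal X'=\mathcal X$, $V_0=1$ and $\omega(x)=C\prod|x-x_i|$. Moreover, $\sigma^{-2}$ lies between constant multiples of $\omega^2$, and $\omega(x)^2(x-x_*)^2\le C\Delta$.

*Step 1: counting the doses.* Call a dose *anchored* if it is within $1/\log n$ of a fixed point, and *free* otherwise. With probability tending to 1, near each support point of $\xi_\theta$ there is a dose with at least $cn$ observations. Such a dose has $\Delta=O_P(\rho/n)$. So each fixed point has an anchored dose, and there are at most $K$ free doses.

Let these be $z_1,z_2,\ldots$ in order of appearance. Let $\tau_l$ be the time just before $z_l$ is first used, $N_l$ its total number of observations, and $e_l=z_l-x_*(\theta)$. Let $\bar V_l$ be 1 plus the sum of $\omega(X_t)^2$ over all observations at anchored doses and at $z_1,\ldots,z_l$. At anchored doses $\omega^2\le C\Delta/\log n$, so $\bar V_0=o_P(\rho)$. When $z_l$ exists, the bound on $\sum_t\Delta$ and Lemma 1 give

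$$\bar V_l-\bar V_{l-1}=O_P(\rho e_l^{-2}),\qquad e_l^{-2}=O_P(V_{\tau_l}),\qquad V_{\tau_l}\le\bar V_{l-1}. \tag{5.2}$$

Thus $\bar V_{K-1}=o_P(n)$. But the heavily used dose near $x_*$ contributes at least $cn$. With probability tending to 1 there are therefore exactly $K$ free doses and exactly one anchored dose for each fixed point. Also $N_K/n\to w_*$ in probability.

*Step 2: the first free dose.* Follow the procedure as long as each new dose is anchored at a fixed point not yet represented. Let $a$ be the next dose, and complete the list of anchored doses with the missing fixed points. By Step 1, $a=z_1$ with probability tending to 1.

After conditioning on the random numbers we have a noiseless rule whose list $z(\gamma)$ is within $1/\log n$ of the fixed points. There are at most two of these, so their order does not depend on $\gamma$. Formula (3.4) and the uniform continuity of $F_\psi$ give, for continuous $\psi$,

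$$\liminf E\psi(z_1,\theta)\ge E\Big[\inf_zE\{\psi(z,\theta)\mid\phi\}\Big]. \tag{5.3}$$

Take $\psi=-(2-|z-x_*|/\epsilon)_+$ and let $\epsilon\downarrow0$, using Dini's theorem as in Lemma 2. This shows that $|e_1|\asymp_P1$.

*Step 3: the orders of magnitude.* Now (5.2) gives $\bar V_l=O_P(\rho^l)$ for $l\ge1$. Starting from $\bar V_K\ge cn$ and using (5.2) downward, we find that

$$V_{\tau_{l+1}}\asymp_P\rho^l,\qquad e_{l+1}^2\asymp_P\rho^{-l},\qquad1\le l<K.$$

Let $n_l$ be the number of observations at $z_l$ up to time $\tau_{l+1}$. Since $\bar V_{l-1}=o_P(\rho^l)$, these observations account for a fraction $1-o_P(1)$ of $V_{\tau_{l+1}}$. For $l<K$ define

$$t_l=\frac{n_l\Delta(z_l,\theta)}\rho,\qquad U_l=\frac{e_{l+1}\sqrt{n_l}}{\sigma(z_l,\theta)},\qquad P_l=\rho^{l-1}\Delta(z_l,\theta)\sigma^2(z_l,\theta)\chi^{K-l-1}H,$$

and put $t_K=P_K=\rho^{K-1}He_K^2$. Then $P_1=\Gamma(z_1,\theta)^K$. Expanding $\Delta\sigma^2$ at $x_*$ gives

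$$P_{l+1}=\{1+o_P(1)\}P_lU_l^2/t_l. \tag{5.4}$$

The variables $t_l$, $U_l^2$ and $P_2,\ldots,P_K$ are all $\asymp_P1$. By (5.4) so is $P_1$. Hence $z_1$ stays away from the fixed points in probability, and $N_l=O_P(\rho^l)$ for all $l$.

For $l<K$ we now have $N_l|e_l|=O_P(\sqrt n)$. The distances of the anchored observations from their fixed points sum to $O_P(\rho)$. Count all free observations toward the weight of $x_*$. Then, for some $u_j$ with sum zero,

$$M_{\xi_n}-M_*=w_*e_KI'+\sum_ju_jI_j+o_P(\sqrt{\rho/n}).$$

The left side is $O_P(\sqrt{\rho/n})$ by (2.3). It follows from (2.2) and (5.1) that

$$\rho^{-1}n\{1-\mathrm{eff}(\xi_n,\theta)\}\ge t_1+\cdots+t_K-o_P(1). \tag{5.5}$$

*Step 4: each error contains an independent normal term.* Fix $l<K$. Put $\tau=\tau_{l+1}$, $J=n_l/\sigma^2(z_l,\theta)$ and $T=v\cdot S_\tau/\sqrt J$. By Lemma 1, $T=O_P(1)$.

Let $\mathcal A\in\mathcal F_\tau$ be the event that $z_{l+1}$ exists, $\omega(z_l)\ge1/\Lambda$, $n_l\ge\rho^l/\Lambda$ and $V_\tau\le\Lambda\rho^l$. Its probability is near 1 for large $\Lambda$ and $n$. Let $f=f(U_l,T,P_l,t_l)$ be a smooth function with compact support, and apply (3.1) to $u=1_{\mathcal A}fv/\sqrt J$.

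Write $\partial=J^{-1/2}v\cdot\nabla$. On $\mathcal A$, and where the arguments of $f$ lie in its support,

$$\partial U_l=-1+o(1),\qquad\partial T=-1+o(1),\qquad\partial P_l=o(1),\qquad\partial t_l=o(1),$$

with errors that tend to zero in $L^1$. The first relation holds because $\nabla\log J$ is bounded. For the second, use

$$v\cdot\nabla(v\cdot S_\tau)=-\sum_{t\le\tau}\sigma^{-2}(X_t,\theta)+\Xi_\tau.$$

The sum divided by $J$ is bounded on $\mathcal A$ and tends to 1 in probability. The ratio $\Xi_\tau/J$ tends to zero by (3.2) with $V_0=\rho^l$. The last two relations follow from $\Delta(z_l,\theta)=O(\rho^{1-l})$ and $|\nabla\Delta|\le C\sqrt\Delta$; the latter holds on the support of $\pi$ because $\Delta$ is smooth and nonnegative.

Pass to a subsequence along which $\theta$, $z_1$ and all these variables, for all $l$, converge jointly in distribution. We keep the same symbols for the limits. Letting $n\to\infty$ and then $\Lambda\to\infty$ yields

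$$E\Big(Tf-\frac{\partial f}{\partial U_l}-\frac{\partial f}{\partial T}\Big)=0.$$

Take $f=f_1(T)f_2(U_l-T,P_l,t_l)$. By Stein's characterization of the normal law, $T$ is standard normal and independent of $(U_l-T,P_l,t_l)$. A shift can only increase the absolute moments of $T$. Hence

$$E(|U_l|^a\mid P_l,t_l)\ge E|Z|^a,\qquad a>0. \tag{5.6}$$

*Step 5: the recursion.* Let $F_q(P)=q(\kappa_qP)^{1/q}$. For $q\ge2$ and $t>0$, the inequality of arithmetic and geometric means gives

$$t+EF_{q-1}(PZ^2/t)\ge F_q(P),\quad\text{with equality at }t=(\kappa_qP)^{1/q}. \tag{5.7}$$

We have $t_K=F_1(P_K)$. By (5.4), (5.6), (5.7) and downward induction, the limiting variables satisfy $E(t_l+\cdots+t_K)\ge EF_{K-l+1}(P_l)$. For $l=1$ the right side is $K\kappa_K^{1/K}E\Gamma(z_1,\theta)$.

Apply (5.3) to $\min(\Gamma,\Lambda)$. For large $\Lambda$ this truncation does not change the infimum, since $\Gamma$ is uniformly large near the fixed points and bounded elsewhere. Thus $E\Gamma(z_1,\theta)\ge\Gamma^*$. Fatou's lemma and (5.5) complete the proof of the lower bound. □

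We have $\kappa_2=1$, $\kappa_3=2/\pi$ and $\kappa_4\approx0.329$, and $\kappa_K^{1/K}$ tends to $\exp(E\log Z^2)\approx0.281$. These factors come from keeping a dose longer when it happens to be well placed. If $n_l$ were chosen without regard to $e_l$, the corresponding calculation would have 1 in place of $\kappa_K$.

As an illustration, consider the Poisson model in Example 2. Let $\lambda$ be the mean count at $D_2$, and put $u=\beta(D_2-z)$. Then $\sigma^2=4e^u/(\lambda\beta^2u^2)$, $h=\beta^2(1-e^{-2})/4$ and $H=\beta^2/8$, so that

$$\Gamma(z,\theta)^K=\frac{e^u-(1-u/2)^2-e^2u^2/4}{2\lambda u^2}\Big(\frac{e^2-1}{4\lambda}\Big)^{K-2}.$$

In an adaptive experiment the inverse information matrix is not exactly a covariance matrix. The next result, proved in the Appendix, shows that this does not affect our conclusions. Let $\Phi(M,\theta)=1/\operatorname{tr}\{W(\theta)M^{-1}\}$, where $W$ is smooth and positive definite and is scaled so that $\operatorname{tr}(WM_*^{-1})=1$. Put

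$$\tilde L_{n,m}=\inf\big[n^2E\{(\hat\theta-\theta)^TW(\theta)(\hat\theta-\theta)\}-n\big],$$

where the infimum is over all estimators and all procedures with at most $m$ doses.

THEOREM 3. *For this criterion and $m\ge p$, the bounds on $L_{n,m}$ in Theorem 1 and the limit in Theorem 2 also hold for $\tilde L_{n,m}$, under the respective conditions of those theorems.*

If $pW$ is the $D$-optimal information matrix, then $\xi_\theta$ and $\Delta$ are those of $D$-optimality. Hence Theorem 3 applies to the examples of Section 2.

**6. Discussion.** Under our conditions, the three integers $p$, $k$ and $s$ determine the order of the loss for every number of doses. Complete class results identify $k$ and the fixed endpoints in many models. Once (C1)–(C3) have been checked, they therefore also give the number of doses that an adaptive experiment needs.

We have not found the sharp constant when two or more points move. The order in which doses are replaced then enters the problem, as does the use of doses left over from an incomplete block. Our smoothness assumptions exclude the double exponential and double reciprocal models, as well as $E$-optimality and singular optimal designs. Models with several explanatory variables, and degenerate cases in which (C3) fails, also remain to be treated.

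## APPENDIX

PROOF OF THE UPPER BOUND IN THEOREM 2. Fix $\Lambda>1$, and put $\delta=\min_{j,\theta}w_j(\theta)/4$. Choose a step function $\zeta$ of $\phi$ such that $E\Gamma(\zeta(\phi),\theta)$ is as close to $\Gamma^*$ as desired. We take $\zeta$ to have finitely many values, none a fixed point, and to be continuous almost everywhere. This is possible because $\phi$ has a density. Consider the following procedure.

(i) Take $\lfloor\delta n\rfloor$ observations at each fixed point. Use their means to estimate $\phi$, and put $z_1=\zeta(\hat\phi)$. These means also enter every fitted value below.

(ii) For $l=1,\ldots,K-1$, take $\lceil\rho^{l-1/2}\rceil$ observations at $z_l$ and compute the fitted value. With $q=K-l+1$ and $d_l=\rho^{l-1}\Delta(z_l,\theta)$, evaluate $(\kappa_qP_l)^{1/q}/d_l$ at this value, reading it as $\infty$ if $d_l=0$. Truncate the result to $[1/\Lambda,\Lambda]$ and call it $\nu_l$. Take $\lceil\nu_l\rho^l\rceil$ further observations at $z_l$, compute from them a new fitted value $\hat\theta_l$, and put $z_{l+1}=x_*(\hat\theta_l)$.

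(iii) Take $\lfloor\delta n\rfloor$ observations at $z_K$ and compute the fitted value $\tilde\theta$. Let $u_j(\theta)$ be the minimizer in (5.1). It is unique and smooth, because $Q$ is positive definite on $\{\sum u_jI_j:\sum u_j=0\}$. Allocate the remaining observations to the fixed points and $z_K$ so as to reach, up to rounding, the weights

$$w_j(\tilde\theta)+\{z_K-x_*(\tilde\theta)\}u_j(\tilde\theta).$$

Here all observations at $z_1,\ldots,z_K$ count toward $x_*$. If one of these weights is below $3\delta$, use the weights $w_j(\tilde\theta)$ instead.

The procedure uses at most $m$ doses. By (2.4), all moments of $\rho^{(l-1)/2}e_l$ and of $\sqrt n(\tilde\theta-\theta)$ are bounded. By (2.2), the same is true of $\rho^{-1}n(1-\mathrm{eff})$.

The first fitted value in (ii) has error $o_P(\rho^{-(l-1)/2})$, so it estimates $d_l$ and $P_l$ consistently. The observations used for it contribute $o_P(\rho)$ to the loss. The means at the fixed points have errors $O_P(n^{-1/2})=o_P(\rho^{-l/2})$ for $l<K$. The central limit theorem, applied conditionally on the past, and the delta method now show that the $U_l$ converge to independent standard normal variables $Z_l$, independent of $\theta$. By the choice of weights in (iii), relation (5.5) holds with equality up to $o_P(1)$.

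It follows that $L(d)/\rho\to E(t_1+\cdots+t_K)$. In the limit, $z_1=\zeta(\phi)$, $z_l=x_*$ for $l\ge2$, and

$$t_l=d_l\nu_l,\qquad d_{l+1}=h\sigma^2(z_l,\theta)Z_l^2/\nu_l\quad(l<K),\qquad t_K=Hd_K/h.$$

Both $1/\nu_l$ and $d_l\nu_l$ are at most $C(1+d_l)$, uniformly in $\Lambda$, and $d_1>0$ almost surely. By dominated convergence we may let $\Lambda\to\infty$. Without truncation, equality holds in (5.7) at every step, so the expected sum is $K\kappa_K^{1/K}E\Gamma(\zeta(\phi),\theta)$. □

PROOF OF THEOREM 3. Fix a procedure $d$ and an estimator with finite risk. Write $\ell(\theta)$ for the likelihood, $\bar M=M_{\xi_n}(\theta)$ and $\|a\|^2=a^TWa$. Let $F(\theta)$ be a symmetric matrix function that may depend on the data. Suppose that $F$ and its first two derivatives are bounded by a constant, and that $|F-M_*^{-1}|\le C|\bar M-M_*|$. Taking divergences row by row, put

$$\tilde S=\frac{W^{-1}\operatorname{div}(\pi\ell WF)}{\pi\ell}=FS_n+\frac{W^{-1}\operatorname{div}(\pi WF)}\pi,\qquad B=FWF.$$

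Integration by parts gives $E\{(\hat\theta-\theta)^TW\tilde S\}=E\operatorname{tr}(WF)$. It also shows that the cross term in $E\|\tilde S\|^2$ is bounded, so that $E\|\tilde S\|^2=E(S_n^TBS_n)+O(1)$.

We have $\nabla^2\ell/\ell=S_nS_n^T-n\bar M+\Xi$, where $\Xi=\sum_t\varepsilon_t\nabla^2\eta(X_t,\theta)$. Two integrations by parts give $E\operatorname{tr}(B\nabla^2\ell/\ell)=O(1)$. Since $E_\theta\Xi=0$, we may subtract $M_*^{-1}WM_*^{-1}$ from $B$ in $E\operatorname{tr}(B\Xi)$. By (2.3) and the Cauchy–Schwarz inequality, this expectation is $O(\sqrt{L(d)})$. Altogether,

$$\begin{aligned}n^2E\|\hat\theta-\theta\|^2={}&nE\{2\operatorname{tr}(WF)-\operatorname{tr}(B\bar M)\}\\&+E\|n(\hat\theta-\theta)-\tilde S\|^2+O\big(1+\sqrt{L(d)}\big).\end{aligned} \tag{A.1}$$

For the lower bounds, fix $t\in(0,1)$ and take $F=\{(1-t)M_*+t\bar M\}^{-1}$. The function $\varphi(t)=\operatorname{tr}(WF)$ is convex, with minimum $\varphi(0)=1$. The expression in braces in (A.1) equals $\varphi(t)+(1-t)\varphi'(t)$, which is at least $\varphi(t)$. Given $\epsilon>0$, we can choose $t$ so close to 1 that, for all designs $\xi_n$ and all $\theta$,

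$$\varphi(t)-1\ge1-\mathrm{eff}((1-t)\xi_\theta+t\xi_n,\theta)\ge(1-\epsilon)\{1-\mathrm{eff}(\xi_n,\theta)\}.$$

For $\bar M$ near $M_*$ the second inequality follows from (2.2) and (2.3). Elsewhere it follows from uniform continuity. Hence $\tilde L_{n,m}\ge(1-2\epsilon)L_{n,m}-C_\epsilon$, which gives both lower bounds.

For the upper bound with $K=1$, use $p$ distinct doses chosen in advance and (2.4). The other procedures constructed for Theorems 1 and 2 put at least $cn$ observations at each of $p$ separated doses. We may therefore take $F=\bar M^{-1}$, and the expression in braces becomes $1/\mathrm{eff}$. These procedures also provide a fitted value $\tilde\theta$ for which $\sqrt n(\tilde\theta-\theta)$ has bounded moments. Use the one-step estimator

$$\hat\theta=\tilde\theta+\{n\bar M(\tilde\theta)\}^{-1}S_n(\tilde\theta).$$

By Taylor's formula,

$$S_n(\tilde\theta)=S_n-(n\bar M-\Xi)(\tilde\theta-\theta)+O\Big\{\Big(n+\sum_t|Y_t|\Big)|\tilde\theta-\theta|^2\Big\}.$$

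By Burkholder's inequality, $S_n/\sqrt n$ and $\Xi/\sqrt n$ have bounded moments. Hölder's inequality then gives $E\|n(\hat\theta-\theta)-\tilde S\|^2=O(1)$. Thus

$$\tilde L_{n,m}\le nE(1/\mathrm{eff}-1)+O\big(1+\sqrt{L(d)}\big).$$

The first term is $O(L(d))$, since the efficiency is bounded away from zero. For the procedure of Theorem 2 it is $L(d)+O(1)$, since $nE(1-\mathrm{eff})^2=O(\rho^2/n)$. □

## REFERENCES

BRAESS, D. and DETTE, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* **35** 772–792.

CHAUDHURI, P. and MYKLAND, P. A. (1993). Nonlinear experiments: Optimal design and inference based on likelihood. *J. Amer. Statist. Assoc.* **88** 538–546.

CHEN, B., CHAO, X. and WANG, Y. (2020). Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Oper. Res.* **68** 1445–1456.

DETTE, H., BORNKAMP, B. and BRETZ, F. (2013). On the efficiency of two-stage response-adaptive designs. *Stat. Med.* **32** 1646–1660.

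DETTE, H. and MELAS, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. *Ann. Statist.* **39** 1266–1281.

DETTE, H. and SCHORNING, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. *Ann. Statist.* **41** 1260–1267.

FORD, I., TORSNEY, B. and WU, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. *J. Roy. Statist. Soc. Ser. B* **54** 569–583.

FREISE, F., GAFFKE, N. and SCHWABE, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. *Ann. Statist.* **49** 702–722.

GAO, Z., HAN, Y., REN, Z. and ZHOU, Z. (2019). Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.* **32**.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

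HU, L., YANG, M. and STUFKEN, J. (2015). Saturated locally optimal designs under differentiable optimality criteria. *Ann. Statist.* **43** 30–56.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LANE, A., YAO, P. and FLOURNOY, N. (2014). Information in a two-stage adaptive optimal design. *J. Statist. Plann. Inference* **144** 173–187.

PERCHET, V., RIGOLLET, P., CHASSANG, S. and SNOWBERG, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

SIMCHI-LEVI, D. and XU, Y. (2019). Phase transitions and cyclic phenomena in bandits with switching constraints. *Adv. Neural Inf. Process. Syst.* **32**.

SITTER, R. R. and FORBES, B. E. (1997). Optimal two-stage designs for binary response experiments. *Statist. Sinica* **7** 941–955.

WOODROOFE, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.* **17** 1087–1102.

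YANG, M. (2010). On the de la Garza phenomenon. *Ann. Statist.* **38** 2499–2524.

YANG, M. and STUFKEN, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. *Ann. Statist.* **37** 518–541.

YANG, M. and STUFKEN, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. *Ann. Statist.* **40** 1665–1681.
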